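\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tuneup}{\textsc{TuneUp}}
\newcommand{\xhdr}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}

\title{\tuneup{} Revisited: A Simple Proof of the\\ Tail-Node Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\tuneup{} fine-tunes a Graph Neural Network (GNN) with dropped edges and pseudo-labels. Its generalization theorem bounds the test error on isolated nodes by the training error on full-degree nodes. The original proof invokes a Vapnik--Chervonenkis (VC) bound for GNNs three times. Here we give a short proof from first principles, which applies one elementary sampling inequality along a chain of random sets. The printed theorem needs one correction. Its proof relies on the claim that the network without edges has VC dimension at most $d$, the width of the last hidden layer. We show that both this claim and the theorem can fail when hidden layers are trained freely. Our proof gives a bound for every VC dimension, and it recovers the printed inequality, with all its constants, whenever that dimension is at most $2d$.
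\end{abstract}

\section{Introduction}
GNNs predict by aggregating information from neighbors, so they tend to be least accurate on \emph{tail nodes}, which have few neighbors. \citet{hu2022} address this with \tuneup{}. A base GNN is trained on the whole graph and labels the unlabeled nodes. It is then fine-tuned on these pseudo-labels with edges removed. Their main theorem quantifies what edge dropping and pseudo-labeling each contribute. Its proof combines Hoeffding's comparison theorem for sampling without replacement with three applications of a VC bound for GNNs \citep[Proposition~1]{esser2021}, and that bound does most of the work.

Here we prove the theorem without either result. The key idea is to connect the test set $A$ to the training set $U$ by four inclusions,
\[
A\ \subseteq\ P\ \supseteq\ C\ \subseteq\ C\cup U\ \supseteq\ U,
\]
where $P$ is the pool of possible test points and $C$ is an auxiliary test set of the same size as $U$. In each inclusion, the smaller set is a uniformly random subset of the larger one, so the two have nearly the same average loss. This chain serves all three variants of \tuneup{}. One more inclusion handles the pseudo-labels, because the base GNN is constant on the full-degree nodes. We need no symmetrization inequality and no relation between matrix rank and VC dimension. The two classical lemmas that we use are proved below in a few lines each.

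The direct argument also exposes a missing hypothesis. The original proof takes from \citet{esser2021} the claim that the network without edges has VC dimension $v\le d$. This is false for general ReLU networks, and without some restriction on $v$ the printed theorem is false as well (Proposition~\ref{prop:counter}). We prove the printed inequality under the weaker condition $v\le 2d$ (Theorem~\ref{thm:main}), as a consequence of a bound that holds for every $v$ (Theorem~\ref{thm:detail}).

\section{General Setup and Training Variants}
We first recall the model of \citet{hu2022} and make its conventions explicit. For a function $f$ on a finite set $U$, write $f[U]=\frac1{|U|}\sum_{i\in U}f(i)$.

\subsection{General Setup}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Population.} A set $\Zcal$ of size $N$ indexes pairs $(x_i,y_i)$ with $y_i\in\{\pm1\}$. If the population is random, we condition on it.

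\item \textbf{Training nodes.} The full-degree nodes carry a uniform $R$-subset $B\subseteq\Zcal$. The labeled nodes form a uniform $m$-subset $S\subseteq B$.

\item \textbf{Test nodes.} The isolated nodes carry a uniform $T$-subset $A$ of a pool $P$. The original description allows two readings, and we cover both. If $A$ and $B$ are drawn separately, then $P=\Zcal$. If they are drawn disjointly, then $P=\Zcal\setminus B$, and we take the original requirement of an arbitrarily large population to include $N\ge2R$ (see Appendix~\ref{app:counter}). In both cases $|P|\ge R$.

\item \textbf{Graph.} Let $J$ be the adjacency matrix plus the identity. A full-degree node is adjacent to every other non-isolated node, so all full-degree nodes have the same row of $J$. The rest of the graph is arbitrary.

\item \textbf{GNN.} Starting from the feature matrix $H_0$, the layers are $H_k=\sigma_k(JH_{k-1}W_k+\one b_k)$ for $k=1,\dots,K$. Here $\sigma_k$ is ReLU for $k<K$, $\sigma_K=\sign$ with $\sign(0)=1$, and $W_K\in\mathbb R^{d\times1}$.

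\item \textbf{Capacity.} On a node without edges, the GNN with parameter $\theta$ is an ordinary classifier $h_\theta(x)$. Let $\Hcal$ be the class of these classifiers over the admissible parameters, fixed before the nodes are sampled. Let $v$ be its VC dimension on $\Zcal$, the largest size of a subset on which $\Hcal$ realizes every labeling.
\end{itemize}
Training may be any procedure, possibly randomized, that does not use the test nodes. That is, $A$ remains uniform in $P$ given $B$, $S$, and all trained parameters. This is the situation in \tuneup{}, where isolated unlabeled nodes enter no loss.

\subsection{Three Variants of \tuneup{}}
The first stage trains a base GNN. Let $\Lcal_1(i)$ be its 0-1 loss at $i\in B$ on the original graph, and let $Q=\Lcal_1[S]$ be its training error. The pseudo-label $\tilde y_i$ is $y_i$ for $i\in S$ and the base prediction for $i\in B\setminus S$.

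The second stage returns a parameter $\theta$, which may differ between the variants. For $i\in\Zcal$, let $\ell(i)=\one\{h_\theta(x_i)\ne y_i\}$ be its loss without edges, so that the test error is $\ell[A]$. For $i\in B$, let $\Lcal(i)$ be its loss on the original graph. Replacing $y_i$ by $\tilde y_i$ in these two losses gives $\tilde\ell(i)$ and $\tilde\Lcal(i)$. The generalization gaps are
\begin{align*}
\Delta(M_1)&=\ell[A]-\ell[S] &&\text{(edge dropping only)},\\
\Delta(M_2)&=\ell[A]-\tilde\ell[B] &&\text{(full \tuneup{})},\\
\Delta(M_3)&=\ell[A]-\tilde\Lcal[B] &&\text{(pseudo-labels only)}.
\end{align*}
For $M_3$, put $\tau=\ell[B]-\Lcal[B]$.

\section{Theoretical Analysis}
Up to logarithms and a term that vanishes on large graphs, the theorem makes three statements:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item With edge dropping alone, the gap is at most of order $\sqrt{d/m}$.
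\item Adding pseudo-labels changes this bound to $\sqrt{1/m}+Q$.
\item Using pseudo-labels without edge dropping adds the term $\tau$.
\end{enumerate}
Inequality~\eqref{eq:main} is the one in Theorems~1 and~2 of \citet{hu2022}, with their explicit value of $G$.

\begin{theorem}\label{thm:main}
Suppose that $v\le2d$. Let $\delta\in(0,1)$ and $\Lambda_n=\ln(16en/\delta)$. With probability at least $1-\delta$, all three variants $M$ satisfy
\begin{equation}\label{eq:main}
\Delta(M)\le\sqrt{\frac{\one\{M=M_1\}\,8(d-1)\Lambda_m+8\Lambda_m}{m}}
+\one\{M\ne M_1\}\,Q+\one\{M=M_3\}\,\tau+G,
\end{equation}
where $G=\sqrt{8d\Lambda_R/R}+\sqrt{\ln(4/\delta)/(2T)}$.
\end{theorem}
\begin{proof}
This is the last assertion of Theorem~\ref{thm:detail}, which is proved in Appendix~\ref{app:proof}.
\end{proof}

\xhdr{The condition on $v$}
The condition $v\le2d$ includes every case in which the VC estimate used by the original proof is true. It holds automatically if $K=1$ or if the hidden layers are fixed in advance, since affine classifiers on $\mathbb R^d$ have VC dimension $d+1$.

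When all layers are trained, Theorem~\ref{thm:detail} still applies. A ReLU network with $w$ parameters and $K$ layers has $v=O(wK\log w)$ \citep{bartlett2019}. Hence, for every fixed architecture, \eqref{eq:main} holds for $M_2$ and $M_3$ with some $G$ that tends to zero as $R,T\to\infty$. This is the form stated in the main text of \citet{hu2022}. For $M_1$, even that form fails (Proposition~\ref{prop:counter}), and Theorem~\ref{thm:detail} gives statement (i) with $v$ in place of $d$.

\section{Related Work}
\subsection{Generalization on Tail Nodes}
The only earlier proof of the theorem that we know is that of \citet{hu2022}. We keep two of its steps: Hoeffding's inequality on the test set, and the pointwise comparison of labels with pseudo-labels. They also observe that aggregation has rank one on $B$, and they insert this rank into the bound of \citet{esser2021}. We use the equal rows of $J$ directly, which leaves only two possible base predictions. For $M_1$, they pass from the population to $B$ and then to $S$, applying a VC bound each time. Our chain goes straight to $S$.

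\subsection{Uniform Convergence}
Drawing an auxiliary ``ghost'' sample and conditioning on the pooled sample is the idea of \citet{vc1971}. \citet{devroye1982} combined it with Hoeffding's inequality for sampling without replacement. Our chain adapts this classical argument to a finite population. Because we pool by taking a set union, it does not matter whether the samples overlap. Rademacher-type tools for finite populations were developed by \citet{elyaniv2009} and \citet{tolstikhin2015}. For independent samples, \citet{portier2026} recently gave elementary proofs of relative VC inequalities using convexity and random signs. The present theorem needs none of these tools.

Lemma~\ref{lem:sample} is due to \citet{hoeffding1963}, and its short proof follows the idea of \citet{chvatal1979}. Lemma~\ref{lem:count} is a weak form of the lemma of \citet{sauer1972} and \citet{shelah1972}, with the usual induction.

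\section{Conclusions}
We derived the \tuneup{} bound by comparing averages across five inclusions of random sets. The graph enters only twice: an isolated node is classified by its own features, and all full-degree nodes receive the same prediction. The proof shows that the capacity governing the bound is the VC dimension of the network without edges. With this correction, the main conclusion of \citet{hu2022} stands: pseudo-labels let all $R$ full-degree nodes, rather than only the $m$ labeled ones, control the capacity term.

\appendix
\section{Theoretical Analysis}\label{app:proof}
\subsection{Technical Details}
Fix $\delta\in(0,1)$, put $\eta=\delta/40$, and define
\[
\gamma=\sqrt{\frac{\ln(4/\delta)}{2T}},\qquad
\varepsilon_n=\sqrt{\frac{\ln(1/\eta)}{2n}}+2\sqrt{\frac{\ln\big((2n+1)^v/\eta\big)}{2n}},\qquad
\beta=\sqrt{\frac{\ln(2/\eta)}{2m}}.
\]

\begin{theorem}[Theorem~\ref{thm:main} for arbitrary capacity]\label{thm:detail}
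For any value of $v$, with probability at least $1-\delta$,
\[
\Delta(M_1)\le\gamma+\varepsilon_m,\qquad
\Delta(M_2)\le\gamma+\varepsilon_R+Q+\beta,\qquad
\Delta(M_3)\le\gamma+\varepsilon_R+Q+\beta+\tau.
\]
If $v\le2d$, these inequalities imply \eqref{eq:main}.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:detail}}
We begin with the two classical lemmas.

\begin{lemma}[Sampling]\label{lem:sample}
Let $\Fcal$ be a nonempty family of $\{0,1\}$-valued functions on a finite set $D$, let $U$ be a uniform $n$-subset of $D$, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$,
\[
f[U]-f[D]\le\sqrt{\frac{\ln(|\Fcal|/\alpha)}{2n}}\qquad\text{for all }f\in\Fcal.
\]
The same statement holds for $f[D]-f[U]$.
\end{lemma}
\begin{proof}
Fix $f$, let $\mu=f[D]$, and let $\xi_1,\dots,\xi_n$ be its values on successive draws without replacement. Any $k$ given draws all equal $1$ with probability at most $\mu^k$, since removing ones cannot raise the proportion of ones. Expanding the product therefore gives, for $\lambda\ge0$,
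\[
\EE\,e^{\lambda nf[U]}=\EE\prod_{j=1}^n\big(1+(e^\lambda-1)\xi_j\big)\le(1-\mu+\mu e^\lambda)^n\le e^{n(\lambda\mu+\lambda^2/8)}.
\]
The last step holds because $\ln(1-\mu+\mu e^\lambda)$ has value $0$ and slope $\mu$ at $\lambda=0$, and its second derivative has the form $q(1-q)\le1/4$. Markov's inequality with $\lambda=4t$ gives $\PP(f[U]-\mu>t)\le e^{-2nt^2}$. Now take a union bound over $\Fcal$. For the other direction, replace $f$ by $1-f$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
A family of binary functions on $k$ points with VC dimension at most $v$ has at most $(k+1)^v$ members.
\end{lemma}
\begin{proof}
This is clear if $k=0$ or $v=0$. Otherwise, delete one point. By induction, there are at most $k^v$ restrictions to the remaining points. Those that extend in both ways form a family of VC dimension at most $v-1$, so there are at most $k^{v-1}$ of them. The total is at most $k^v+k^{v-1}\le(k+1)^v$.
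\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detail}]
\emph{From test nodes to training nodes.}
Fix a variant. Let $U=S$ for $M_1$ and $U=B$ otherwise, and let $n=|U|$. After training, draw a fresh uniform $n$-subset $C$ of $P$, and put $D=C\cup U$. We apply Lemma~\ref{lem:sample} to each inclusion in
\[
A\subseteq P\supseteq C\subseteq D\supseteq U,
\]
with failure probability $\delta/4$ for the first and $\eta$ for each of the others.

For the first two inclusions, condition on $B$, $S$, and the trained parameters. Then $\ell$ is a fixed function and each of $A,C$ is uniform in $P$, so we take $\Fcal=\{\ell\}$.

For the last two, condition on $D$ alone. The law of $(C,U)$ is invariant under permutations of $\Zcal$, so each of $C,U$ is then a uniform $n$-subset of $D$. Take $\Fcal$ to be the loss functions of all classifiers in $\Hcal$, restricted to $D$. This family is determined by $D$ and contains the restriction of $\ell$. By Lemma~\ref{lem:count}, it has at most $(2n+1)^v$ members.

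Adding the four inequalities gives
\begin{equation}\label{eq:chain}
\ell[A]-\ell[U]=(\ell[A]-\ell[P])+(\ell[P]-\ell[C])+(\ell[C]-\ell[D])+(\ell[D]-\ell[U])\le\gamma+\varepsilon_n.
\end{equation}
For $M_1$, this is the claim.

\smallskip
\emph{From labels to pseudo-labels.}
The full-degree nodes share a row of $J$, so the last layer of the base GNN gives them all the same prediction. On $B$, the loss $\Lcal_1$ is therefore one of the two functions $\one\{y_i\ne1\}$ and $\one\{y_i\ne-1\}$. Condition on $B$ and apply Lemma~\ref{lem:sample} to this pair and to $S\subseteq B$. Except with probability $\eta$, we get $\Lcal_1[B]\le Q+\beta$.

A pseudo-label can differ from the true label only where $\Lcal_1(i)=1$. Replacing labels by pseudo-labels thus changes any average 0-1 loss on $B$ by at most $Q+\beta$. Hence
\[
\ell[B]\le\tilde\ell[B]+Q+\beta\quad\text{for }M_2,\qquad
\ell[B]=\Lcal[B]+\tau\le\tilde\Lcal[B]+Q+\beta+\tau\quad\text{for }M_3.
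\]
Together with \eqref{eq:chain}, these are the other two claims. The total failure probability over all three variants is at most $3(\delta/4+3\eta)+\eta=\delta$.

\smallskip
\emph{The constants.}
Let $v\le2d$. Since $40\le16e$, we have $\ln(1/\eta)\le\Lambda_n$ and $\ln(2/\eta)\le2\Lambda_m$. Also, $(2n+1)^v/\eta\le(360n^2/\delta)^d\le e^{2d\Lambda_n}$. Therefore
\[
\varepsilon_n\le\Big(\frac1{\sqrt2}+2\Big)\sqrt{\frac{d\Lambda_n}{n}}\le\sqrt{\frac{8d\Lambda_n}{n}}
\qquad\text{and}\qquad
\beta\le\sqrt{\frac{\Lambda_m}{m}},
\]
which gives \eqref{eq:main}.
\end{proof}

\section{Details of Counterexamples}\label{app:counter}
The proof above does not use this section. Here we show that the conditions on capacity and population size cannot simply be omitted.

\subsection{Capacity}
\begin{proposition}\label{prop:counter}
For networks with $K=2$, $d=1$, and no restriction on $v$, Theorem~\ref{thm:main} fails for each of the three variants, even when both stages reach zero training error. For $M_1$, it fails for a fixed architecture with $G$ replaced by any quantity that tends to zero as $R,T\to\infty$.
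\end{proposition}
\begin{proof}
Let the graph consist of the clique $B$ and the isolated nodes $A$. Let all labels be $+1$, and let each standard basis vector of $\mathbb R^p$ be the feature of exactly $N/p$ population points, where $N\ge4R+T$. The first stage returns the constant classifier $+1$, so $Q=0$. With $U$ as in the preceding proof, the second stage returns
\[
W_1=\sum_{i\in U}x_i,\qquad b_1=0,\qquad W_2=1,\qquad b_2=-\tfrac12.
\]
Without edges, this network predicts $+1$ exactly on the features that occur in $U$. With edges, it predicts $+1$ throughout $B$. Thus every training error is zero, and $\tau=0$.

If $p\ge4|U|$, then $h_\theta$ is correct on at most $N/4$ population points. Since $|P|\ge3N/4$, we have $\ell[P]\ge2/3$. By Lemma~\ref{lem:sample}, $\Delta(M)=\ell[A]\ge1/2$ with probability at least $1-e^{-T/18}$.

Fix $\delta=1/2$. For the first assertion, take $p=4R$ and let $m,R,T\to\infty$, so that the right side of \eqref{eq:main} tends to zero. For the second, fix $m$ with $\sqrt{8\Lambda_m/m}<1/4$, take $p=4m$, and let $R,T\to\infty$.
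\end{proof}

As $W_1$ ranges over $\{0,1\}^p$, these networks realize every labeling of the $p$ basis vectors. So $v=p$ although $d=1$, contrary to the ReLU estimate in \citet[Proposition~1]{esser2021}.

For $M_1$, the failure does not depend on our choice of training rule, by the standard no-free-lunch argument \citep[Chapter~5]{ssbd2014}. Give each basis vector an independent fair label. The network can still fit $S$, but any rule errs with probability $1/2$ on a feature absent from $S$. Every rule that fits $S$ therefore has $\EE\,\Delta(M_1)\ge\frac12\cdot\frac23=\frac13$.

\subsection{Population Size}
Under separate sampling, our proof places no condition on $N$. Under disjoint sampling, some condition is necessary. Take $\Zcal=\{1,\dots,R+T\}$, $K=1$, $d=2T$, $x_i=(i,i^2,\dots,i^{2T})$, and all labels $+1$. Then $B$ determines $A$, and the classifier
\[
h(x_i)=\sign\Big(\prod_{a\in\Zcal\setminus B}(i-a)^2-\tfrac12\Big)
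\]
is the sign of an affine function of $x_i$. It is correct throughout $B$ and wrong throughout $A$, so $\Delta(M_1)=1$. As $m,R\to\infty$ with $T$ fixed, the right side of \eqref{eq:main} tends to $\gamma$, which is less than $1$ for large $T$.

\end{document}
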